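# The Price of Competing Groups in Regional Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a regional bandit the arms form $M$ groups, and the mean rewards in each group are known functions of that group's unknown parameter. We determine how much regret each competing group adds. For every smooth reward family, the locally minimax regret at a regular point where $M\ge2$ groups tie is, up to universal constants,
$$\sqrt{T\Big(\max_m L_m+\sum_m\big(1+\sqrt{L_m}+S_m\big)\Big)}.$$
Here $L_m$ and $S_m$ are the values of one optimal design problem under the trace norm and the Frobenius norm. The cost of learning is paid for one group only. The others need only be appraised, which can be polynomially cheaper. A single policy attains this rate at all regular points. For $M$ linear groups on the $d$-dimensional unit ball, we also find the minimax regret for all $M,d,T$. For large $T$ it is $\Theta(d\sqrt T+d^{3/4}\sqrt{MT})$, whereas combining optimal learners optimistically gives $\tilde O(d\sqrt{MT})$.

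## 1 Introduction

Many sequential decisions have two levels. A seller chooses a market and then prices, and a physician chooses a drug and then a dose. Wang, Zhou and Shen [1] introduced *regional bandits* to model such problems. Arms in one group share a parameter, and different groups are unrelated. Their goal was to characterize regret over the whole range between one fully informative group and many independent arms.

Their policy compares groups through upper confidence bounds whose width reflects how well each parameter has been learned. Later methods for combining bandit learners follow the same principle. If one group can be learned with regret $\sqrt{LT}$, this gives regret about $\sqrt{MLT}$. Is it necessary to pay for learning $M$ times?

With a scalar parameter, knowing a group's optimal value is essentially the same as knowing its parameter. With several parameters, as when each market sells several products, the two tasks separate. The loss of a greedy arm is a sum of many squared estimation errors, so it is predictable even while it is large. Adding the predicted loss to the arm's observed reward reveals the value of the group long before any arm attaining that value has been found.

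We show that this idea gives the optimal regret. Our contributions are the following.

1. We give a policy, AC-g, in which a competing group costs $1+\sqrt L+S$ instead of $1+L$ (Theorem 3). The groups may have different reward families and dimensions.
2. We prove a matching lower bound for every smooth family at every regular point (Theorem 7). The two bounds differ by a universal constant, with no logarithmic factors.
3. For linear groups on the unit ball, we prove that for all $M,d,T$ the minimax regret has order
$$\min\Big\{T,\ d\sqrt T+\min\big\{d^{3/4}\sqrt{MT},\ (Md)^{1/3}T^{2/3}\big\}\Big\}$$
(Theorem 12). In particular, $\sqrt d$ groups cost the same as one, up to a constant.

## 2 Related Literature

### 2.1 Group-informative Bandits

Regional bandits [1] extend the global bandits of [2]. Singh et al. [3] allow vector parameters and prove logarithmic bounds that scale with the number of groups. For finitely many arms, the optimal coefficient of $\log T$ at a fixed instance is studied in [4]. We consider worst-case regret, where gaps shrink with $T$.

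Methods for combining stochastic bandit algorithms [5, 6] use each learner's regret bound as its confidence width. For linear groups this approach gives $\tilde O(d\sqrt{MT})$. The decision-estimation coefficient [7] applies to general models, but its upper and lower bounds differ by an estimation complexity, which here grows with $Md$.

### 2.2 Smooth Bandits and Value Estimation

For a single group, $\sqrt T$ rates are known for linear rewards on balls [8, 9] and for parametric pricing [10]. Trace criteria for task-directed exploration appear in [11], and sharp local constants at scale $T^{-1/4}$ are studied in [12]. Our term $L$ is of this familiar kind. The new part of our formula is the sum over competing groups.

Kong et al. [13] showed that estimating an optimal value can be easier than attaining it. The closest work is by Maiti, Xu and Jamieson [14]. They screen a union of $M$ balls by norm estimation and find an $\varepsilon$-best arm with about $(Md+d^2)/\varepsilon^2$ samples. Meisami [15] determines the sample complexity of value estimation on several action sets. These papers count samples. The estimator of [14] yields our $T^{2/3}$ upper bound up to logarithms, but sample counts do not give the $d^{3/4}$ rate or our regret lower bounds. Ma, Cai and Wei [16] study the regret cost of inference on linear functionals, using a constraint like (3) below. For us the quadratic part of the value is decisive.

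We also borrow the classical debiasing of quadratic functionals [17], duality for optimal designs [18], and the hypercube argument of [19, Theorem 24.2]. Our index removes logarithms in the spirit of MOSS [20] and median elimination [21].

## 3 Problem Formulation

Group $m\in\{1,\dots,M\}$ has a compact arm set $\mathcal A_m$ in a Euclidean space, an unknown parameter $\theta_m$ in a compact set $\Theta_m\subset\mathbb R^{d_m}$, and a known mean function $\mu_m(a,\theta)$. At time $t$ the player selects a group $m_t$ and an arm $a_t\in\mathcal A_{m_t}$. It observes $X_t=\mu_{m_t}(a_t,\theta_{m_t})+\eta_t$, where the $\eta_t$ are independent $N(0,1)$. The horizon $T$ is known.

Write $V_m(\theta)=\max_a\mu_m(a,\theta)$ and $\Delta_m(a,\theta)=V_m(\theta)-\mu_m(a,\theta)$. Put $V^*=\max_mV_m(\theta_m)$ and $\Gamma_m=V^*-V_m(\theta_m)$. Let $N_m$ count the pulls in group $m$, and let $W_m=\sum_{t:m_t=m}\Delta_m(a_t,\theta_m)$ be its *within-group regret*. The regret is
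$$R(\boldsymbol\theta,T)=\mathbb E\sum_m(\Gamma_mN_m+W_m).$$

We drop $m$ when discussing one group. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants. In proofs, $O$, $o$ and $\tilde O$ may depend on the model, and $\tilde O$ hides powers of $\log T$. For a random variable, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

**Assumption 1.** In every group, (i) $\mu$ is the restriction of a $C^3$ function, and (ii) there are a finite set $\mathcal A^0\subset\mathcal A$ and $c>0$ such that $\max_{a\in\mathcal A^0}|\mu(a,\theta)-\mu(a,\theta')|\ge c|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.

Let $g(a,\theta)=\nabla_\theta\mu(a,\theta)$. An interior point $\theta$ of $\Theta$ is *regular* if:

- the best arm $a^*(\theta)$ is unique;
- near $a^*(\theta)$, the set $\mathcal A$ is a smooth submanifold without boundary, of dimension $k\ge0$, along which the Hessian of $\mu(\cdot,\theta)$ at $a^*(\theta)$ is negative definite;
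- $\nabla V(\theta)=g(a^*(\theta),\theta)$ is nonzero.

Finite arm sets correspond to $k=0$. The regular points form an open set.

At a regular point, choose a chart $x$ centered at $a^*(\theta)$ in which $\Delta=|x|^2+O(|x|^3)$, and let $G=\partial g/\partial x$ at $x=0$. By the implicit function theorem, $a^*(\theta+h)$ has coordinate $G^\top h/2+O(|h|^2)$. Hence, locally uniformly in $\theta$,
$$\Delta(a^*(\theta+h),\theta)=h^\top H(\theta)h+O(|h|^3),\qquad H(\theta)=GG^\top/4,\tag{1}$$
and $H$ is locally Lipschitz.

A *design* is a finitely supported measure $\xi$ on $\mathcal A$. Its cost is $\sum_a\xi(a)\Delta(a,\theta)$, and its information is $F(\xi)=\sum_a\xi(a)g(a,\theta)g(a,\theta)^\top$. It is *admissible* if its cost is at most 1 and $F(\xi)\succ0$. Such designs exist by Assumption 1(ii). Define
$$A(\xi)=H^{1/2}F(\xi)^{-1}H^{1/2},\qquad L=\inf_\xi\operatorname{tr}A(\xi),\qquad S=\inf_\xi\|A(\xi)\|_{\rm F},\tag{2}$$
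with infima over admissible designs. Clearly $S\le L$. After spending regret $B$ on exploration, $L/B$ measures the mean loss of the greedy arm, and $S/B$ measures its fluctuation.

**Proposition 2.** *Let $\theta$ be regular and $p\in\{1,2\}$. There is a $d\times r$ matrix $P$, with $0\le r\le\min\{k,d-1\}$, such that $P^\top HP=C=\operatorname{diag}(c_1,\dots,c_r)$ with $0<c_i\le1/4$, and*
$$|P^\top g(a,\theta)|^2\le\Delta(a,\theta)\quad\text{for all }a.\tag{3}$$
*Moreover, $(\sum_ic_i^{1/2})^2\ge L$ if $p=1$, and $(\sum_ic_i^{2/3})^{3/2}\ge S$ if $p=2$.*

*Proof.* Let $\alpha$ be $L$ or $S$, respectively, and let $\|\cdot\|$ be the corresponding matrix norm. If $\alpha=0$, take $r=0$. Otherwise
$$\mathcal U=\{J\succ0:\|H^{1/2}J^{-1}H^{1/2}\|<\alpha\}$$
is nonempty, open and convex. It is disjoint from the convex set $\mathcal F$ of information matrices of designs with cost at most 1. Separate the two sets by a symmetric matrix $Q\neq0$. Since $\mathcal U$ is closed under adding positive semidefinite matrices, $Q\succeq0$. Since $\mathcal F$ contains a positive definite matrix, we can normalize so that $\operatorname{tr}(QF)\le1<\operatorname{tr}(QJ)$ for $F\in\mathcal F$ and $J\in\mathcal U$. Designs with one atom give $g^\top Qg\le\Delta$.

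For $\eta>0$, put $Q_\eta=Q+\eta I$ and diagonalize $Q_\eta^{1/2}HQ_\eta^{1/2}=O\operatorname{diag}(c_i^\eta)O^\top$. For a positive probability vector $b$, the matrix $J=Q_\eta^{-1/2}O\operatorname{diag}(b)O^\top Q_\eta^{-1/2}$ has $\operatorname{tr}(QJ)\le1$. Thus $J\notin\mathcal U$, which says $\sum_i(c_i^\eta/b_i)^p\ge\alpha^p$. Let $\eta\to0$, so that the $c_i^\eta$ tend to the eigenvalues $c_i$ of $Q^{1/2}HQ^{1/2}$. Then let $b$ tend to the vector proportional to $c_i^{p/(p+1)}$. This gives $(\sum_ic_i^{p/(p+1)})^{(p+1)/p}\ge\alpha$.

Take as columns of $P$ the images under $Q^{1/2}$ of orthonormal eigenvectors with $c_i>0$. Then (3) holds. At $a^*(\theta)$ it gives $P^\top\nabla V=0$, so $r\le d-1$. Also $r\le\operatorname{rank}H\le k$. Expanding (3) near $a^*(\theta)$ gives $\|P^\top G\|_{\rm op}\le1$, so $c_i\le1/4$. ∎

**Examples.** Let $r=d-1$.

(a) Take $\mu=\langle a,\theta\rangle$ on the unit sphere, at $\theta=e_1$. Then $H$ is half the projection onto $e_1^\perp$. Since $|a_\perp|^2\le2\Delta$, the block of $F(\xi)$ on $e_1^\perp$ has trace at most 2. Symmetric probes near $e_1$ approach the optimum $A=(r/4)I_r$. Hence $L=r^2/4$ and $S=r^{3/2}/4$.

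(b) Price $d$ products with expected demand $\theta-a$, so that $\mu=\langle a,\theta-a\rangle$. Then $H=I/4$, and the block of $F(\xi)$ on $\theta^\perp$ has trace at most 1. The values of $L$ and $S$ are those of (a).

(c) Adding the isolated arms $\ell e_2,\dots,\ell e_d$ to (a), with $\ell^2\ge2$, multiplies $L$ and $S$ by $2/\ell^2$. Thus each of $1$, $\sqrt L$ and $S$ can dominate the other two.

## 4 Algorithm and Regret Analysis

### 4.1 The AC-g Policy

The policy appraises groups and then commits to one. It begins with a pilot estimate $\tilde\theta$ in each group. Call a design *tame* if it has at most $\log T$ atoms and mass at most $\log T$, and if at $\tilde\theta$ it is admissible with $F(\xi)\succeq I/\log T$. Let $\xi$ be the average of two tame designs that minimize $\operatorname{tr}A$ and $\|A\|_{\rm F}$ at $\tilde\theta$. Put
$$\tilde L=\operatorname{tr}A(\xi),\qquad\tilde S=\|A(\xi)\|_{\rm F},\qquad\tilde\rho=1+\tilde L^{1/2}+\tilde S.$$
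Each call to the following two routines uses fresh samples.

**Explore$(B)$.** Pull each atom $a$ of $\xi$ exactly $\lceil B\xi(a)\rceil$ times. With $g_t=g(a_t,\tilde\theta)$ and $J=\sum_tg_tg_t^\top$, compute
$$\hat\theta=\tilde\theta+J^{-1}\sum_tg_t\big(X_t-\mu(a_t,\tilde\theta)\big).$$
Return a best arm $\hat a$ for $\hat\theta$ (any arm if $\hat\theta\notin\Theta$), and its *predicted loss* $\ell=\operatorname{tr}(H(\tilde\theta)J^{-1})$.

**Appraise$(\delta)$.** Run Explore$(\tilde\rho/\delta)$, and then pull $\hat a$ exactly $\lceil\delta^{-2}\rceil$ times. Return the average of these last rewards plus $\ell$.

Groups are compared by a race, which takes prices $\rho_m\ge1$ and a coarsest accuracy $\bar\delta$. Put $\rho=\sum_m\rho_m$, $\varepsilon=\sqrt{\rho/T}$ and $\delta_j=2^{-j}\varepsilon$. The stages of group $m$ run from $j_0=\min\{j\in\mathbb Z:\delta_j\le\bar\delta\}$ to $\bar j_m=\lceil\frac12\log_2(\rho/\rho_m)\rceil$. The bonus at stage $j$ is
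$$\beta_j=2^{-3j/2}\varepsilon\quad(j\le0),\qquad\beta_j=\beta_{j-1}+2^{-j/2}\varepsilon\quad(j\ge1).$$
Note that $\beta_j\le4\varepsilon$ for $j\ge0$. The bonus first decreases, as in UCB, and then increases. The increase keeps the race from refining many nearly tied groups.

> **Algorithm 1: Race**
>
> Stage $j$ of group $m$ appraises it at accuracy $\delta_j$, obtains $\hat V_{m,j}$, and sets its index to $U_{m,j}=\hat V_{m,j}+\beta_j$.
>
> 1. Run stage $j_0$ of every group.
> 2. Select a group $m$ with the largest current index. If it has completed stage $\bar j_m$, declare it the winner. Otherwise run its next stage and repeat this step.

> **Algorithm 2: AC-g** (halted at time $T$)
>
> 1. Pull each arm of each $\mathcal A_m^0$ exactly $\lceil T^{2/5}\rceil$ times. Let $\tilde\theta_m\in\Theta_m$ minimize the largest deviation from the empirical means.
> 2. Discard each group with $V_m(\tilde\theta_m)<\max_{m'}V_{m'}(\tilde\theta_{m'})-T^{-1/7}$. Compute the designs of the survivors. If one is undefined, play arbitrarily from now on.
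> 3. If several groups survive, run Race on them with prices $\tilde\rho_m$ and $\bar\delta=T^{-1/5}$. Otherwise the survivor wins.
> 4. In the winning group, run Explore$(B)$ with $B=\sqrt{(\tilde L+1/\log T)T}$, and then pull $\hat a$ until the end.

### 4.2 Regret Analysis

Let $\mathcal M^*=\{m:\Gamma_m=0\}$. Call $\boldsymbol\theta$ regular if $\theta_m$ is regular for each $m\in\mathcal M^*$, and define
$$\Lambda(\boldsymbol\theta)=\max_{m\in\mathcal M^*}L_m+\mathbf 1\{|\mathcal M^*|\ge2\}\sum_{m\in\mathcal M^*}\big(1+\sqrt{L_m}+S_m\big).$$

**Theorem 3.** *Under Assumption 1, at every regular $\boldsymbol\theta$, AC-g satisfies*
$$\inf_{\mathcal N}\ \limsup_{T\to\infty}\ \sup_{\boldsymbol\theta'\in\mathcal N}\frac{R(\boldsymbol\theta',T)}{\sqrt T}\lesssim\sqrt{\Lambda(\boldsymbol\theta)},$$
*where $\mathcal N$ ranges over neighborhoods of $\boldsymbol\theta$.*

Proposition 2 gives $L\le(d-1)^2/4$ and $S\le(d-1)^{3/2}/4$. We therefore have the following consequence.

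**Corollary 4.** *If all $d_m\le d$, the bound in Theorem 3 is $\lesssim d+d^{3/4}\sqrt M$, whatever the reward families and the numbers of arms. For $M$ tied groups from Example (a) or (b), with $d\ge2$, $\sqrt\Lambda$ has exactly this order.*

The proof of Theorem 3 uses two lemmas. The first applies to any appraisal routine.

**Lemma 5.** *Suppose $\varepsilon\le\bar\delta$, and that for $T^{-1/2}/2\le\delta\le\bar\delta$ the appraisal of group $m$ satisfies*
$$\|\hat V-V_m\|_4\lesssim\delta,\qquad\mathbb E[\text{number of pulls}]\lesssim\rho_m/\delta^2.\tag{4}$$
*If all rounds after the race are spent in the winning group, then*
$$\mathbb E\sum_m\Gamma_mN_m\lesssim\sqrt{\rho T}+\rho\,\bar\delta^{-2}\max_m\Gamma_m.$$
*Suppose that the appraisal also satisfies*
$$\mathbb E[\text{within-group regret}]\lesssim\rho_m/\delta.\tag{5}$$
*Then the expected within-group regret of the race is $\lesssim\sqrt{\rho T}$.*

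*Proof.* Generate all appraisals independently in advance, and let the race finish even if this takes more than $T$ rounds. All accuracies used lie in the stated range. Write $e_{m,j}=\hat V_{m,j}-V_m$, and note that $T\varepsilon=\rho/\varepsilon=\sqrt{\rho T}$.

Fix an optimal group $*$ and put $\Phi=\max_j(V^*-U_{*,j})_+$. Since $(|e|-\beta)_+\le e^4/\beta^3$,
$$\mathbb E\Phi\lesssim\sum_{j\le0}\delta_j^4/\beta_j^3+\sum_{j>0}\delta_j\lesssim\varepsilon.$$
Every selected group has index at least $V^*-\Phi$.

*After the race.* The winner's gap is at most $\Phi+4\varepsilon+\max_m|e_{m,\bar j_m}|$. The last term has expectation $\lesssim(\sum_m\delta_{\bar j_m}^2)^{1/2}\le\varepsilon$. These rounds therefore contribute $\lesssim T\varepsilon$.

*Gaps during the race.* The first stages contribute $\lesssim\rho\bar\delta^{-2}\max_m\Gamma_m$. Up to time $T$, groups with $\Gamma_m\le2\Phi+16\varepsilon$ contribute $\lesssim T\varepsilon$ in expectation. Any other group runs stage $j+1$ only on the event
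$$E_{m,j}=\{\Gamma_m>16\varepsilon,\ e_{m,j}+\beta_j\ge\Gamma_m/2\},$$
which is independent of that stage. For $j\le0$, Markov's inequality gives $\Gamma_m\mathbb P(E_{m,j})\lesssim\beta_j$. For $j>0$, the event forces $e_{m,j}\ge\Gamma_m/4$, so $\Gamma_m\mathbb P(E_{m,j})\lesssim\delta_j^4/\varepsilon^3$. The total contribution is at most a constant times
$$\sum_m\rho_m\Big(\sum_{j\le0}\frac{\beta_j}{\delta_j^2}+\sum_{j>0}\frac{\delta_j^2}{\varepsilon^3}\Big)\lesssim\frac\rho\varepsilon.$$

*Within-group regret.* Let $j(m)$ be the last stage run in group $m$. The decision to run a stage is independent of its samples. By (5), the expected within-group regret is $\lesssim\varepsilon^{-1}\mathbb E\sum_m\rho_m2^{j(m)}$. The winner's term in this sum is at most $2\rho$.

If a loser has $j(m)=j\ge1$, then $U_{m,j}\le U_{m,j-1}$, since otherwise it would have been selected again at once. This forces $e_{m,j-1}-e_{m,j}\ge2^{-j/2}\varepsilon$, which by (4) has probability $\lesssim4^{-j}$. Hence the losers' terms have total expectation $\lesssim\rho$. ∎

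**Lemma 6.** *Let the true parameter $\theta_T$ tend to a regular point $\theta$, and suppose $|\tilde\theta-\theta_T|\le T^{-1/6}$. Then for large $T$ the design is defined, $\tilde L\le2L(\theta)+o(1)$ and $\tilde S\le2S(\theta)+o(1)$. For $T^{1/5}\le B\le\sqrt T\log T$, Explore$(B)$ uses $\tilde O(B)$ pulls and has within-group regret at most $2B$. Its output satisfies*
$$\mathbb E\Delta(\hat a,\theta_T)\le\frac{\tilde L+1/\log T}B,\qquad\|\Delta(\hat a,\theta_T)-\ell\|_4\le\frac{3\tilde S+1}B.$$

*Proof.* Any fixed design admissible at $\theta$, multiplied by a positive factor below 1, is eventually tame at $\tilde\theta$. Averaging the two minimizers at most doubles each criterion. This proves the first claim.

The number of pulls is at most $(B+2)\log T$. Since $\Delta$ is uniformly Lipschitz in the parameter, their within-group regret is at most $B(1+\tilde O(T^{-1/6}))+O(\log T)\le2B$.

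We have $J\succeq BF(\xi)\succeq BI/\log T$. Taylor's theorem gives $\hat\theta-\theta_T=Z+b$, where $Z\sim N(0,J^{-1})$ and $|b|=\tilde O(T^{-1/3})$. Because $\Delta$ is bounded, (1) holds for all $h$, with our convention outside $\Theta$. Thus $\Delta(\hat a,\theta_T)$ differs from $Z^\top H(\tilde\theta)Z$, in the norm $\|\cdot\|_4$, by
$$\tilde O\big(B^{-1}T^{-1/6}+B^{-1/2}T^{-1/3}+T^{-2/3}+B^{-3/2}\big)=\tilde O(T^{-1/12})/B.$$
The quadratic form has the law of $\sum_i\alpha_i\zeta_i^2$ with independent standard Gaussians $\zeta_i$. Here $\sum_i\alpha_i=\ell\le\tilde L/B$ and $(\sum_i\alpha_i^2)^{1/2}\le\tilde S/B$. Its fourth central moment is $12(\sum_i\alpha_i^2)^2+48\sum_i\alpha_i^4\le60(\tilde S/B)^4$. ∎

*Proof of Theorem 3.* It suffices to bound the regret along every sequence $\boldsymbol\theta_T\to\boldsymbol\theta$. The pilot costs $O(T^{2/5})$. By Assumption 1(ii) and Gaussian tails, all pilot errors are at most $T^{-1/6}$ with probability $1-O(1/T)$. Condition on such a pilot. Since each $V_m$ is Lipschitz, for large $T$ all survivors lie in $\mathcal M^*(\boldsymbol\theta)$, and an optimal group for $\boldsymbol\theta_T$ survives.

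By Lemma 6, Appraise$(\delta)$ uses at most $2\delta^{-2}$ pulls, and its error has norm $\|\cdot\|_4$ at most $2\delta+(3\tilde S+1)\delta/\tilde\rho\le5\delta$. Its expected within-group regret is at most
$$\frac{2\tilde\rho}\delta+\frac2{\delta^2}\cdot\frac{(\tilde L+1)\delta}{\tilde\rho}\le\frac{4\tilde\rho}\delta.$$
So Lemma 5 applies. If there is a race, it and the winner's gap together cost $\lesssim(T\sum_m\tilde\rho_m)^{1/2}+O(T^{2/5})$. By Lemma 6, Step 4 has expected within-group regret at most $3\sqrt{(\tilde L+1/\log T)T}$. Substituting the bounds on $\tilde L$ and $\tilde S$ completes the proof. ∎

## 5 Lower Bounds

Every term of $\Lambda$ is necessary, even for a policy that is told the neighborhood.

**Theorem 7.** *Under Assumption 1, for every regular $\boldsymbol\theta$, every neighborhood $\mathcal N$ of it, and every policy,*
$$\liminf_{T\to\infty}\ \sup_{\boldsymbol\theta'\in\mathcal N}\frac{R(\boldsymbol\theta',T)}{\sqrt T}\gtrsim\sqrt{\Lambda(\boldsymbol\theta)}.$$

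We first reduce a group to a linear Gaussian model. Fix a regular point $\theta^0$ with value $v$, and take $P$ and $C$ from Proposition 2. Put $z(a)=P^\top g(a,\theta^0)$.

**Lemma 8.** *There is a map $y:\mathcal A\to\mathbb R^r$ with the following property. For $(s,w)\in\mathbb R\times\mathbb R^r$ with $\kappa=|w|+|s|^{1/2}$ small, there is a parameter $\theta=\theta(s,w)=\theta^0+Pw+O(\kappa^2)$ with $V(\theta)=v+s$, such that for all $a$:*

*(i) The linearized mean $\bar\mu(a)=\mu(a,\theta^0)+s-w^\top Cw+\langle z(a),w\rangle$ satisfies*
$$(\mu(a,\theta)-\bar\mu(a))^2=O\big(\kappa^6+\kappa^4\Delta(a,\theta)\big).$$

*(ii) With $a^*=a^*(\theta)$, both $|z(a)-z(a^*)|^2$ and $|y(a)-y(a^*)|^2$ are at most $2\Delta(a,\theta)$. Also $z(a^*)=2Cw+O(\kappa^2)$ and $y(a^*)=C^{1/2}w+O(\kappa^2)$.*

*Proof.* Solve $V(\theta^0+Pw+t\nabla V(\theta^0))=v+s$ for $t$. Since $\nabla V\ne0$ and $P^\top\nabla V=0$, there is a solution $t=O(\kappa^2)$.

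Let $a_0=a^*(\theta^0)$. The first two $\theta$-derivatives of $\mu(a,\theta)-\mu(a_0,\theta)$ are $O(|a-a_0|)$. Hence
$$\mu(a,\theta)-\mu(a_0,\theta)=\mu(a,\theta^0)-v+\langle z(a),w\rangle+O(\kappa^2|a-a_0|).$$
By (1), $\mu(a_0,\theta)=v+s-w^\top Cw+O(\kappa^3)$. Regularity and compactness give $|a-a_0|^2=O(\Delta(a,\theta)+\kappa^2)$. This proves (i).

Use the chart of (1) and put $\Pi=G^\top P/2$, so that $\Pi^\top\Pi=C$. The coordinate of $a^*$ is $x^*=\Pi w+O(\kappa^2)$. The derivative of $z$ at $0$ is $2\Pi^\top$, which has norm at most 1. Define $y=C^{-1/2}\Pi^\top x$ on a small fixed ball in the chart, and $y=0$ elsewhere. The formulas for $z(a^*)$ and $y(a^*)$ follow.

If the ball and $\kappa$ are small enough, then on the ball $|x-x^*|^2\le1.4\Delta(a,\theta)$, and both maps are $\sqrt{1.4}$-Lipschitz. Outside the ball, $\Delta(a,\theta^0)$ is bounded away from zero. There the two inequalities follow from (3) and uniform continuity. ∎

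Now fix $\gamma>0$ and a policy whose regret is at most $\gamma\sqrt T$ on $\mathcal N$ for infinitely many $T$. We work along these horizons and show that $\gamma^2\gtrsim\Lambda$.

All parameters used below have $\kappa=O(T^{-1/5})$. Suppose the means of one group are replaced by $\bar\mu$. By Lemma 8(i) and the chain rule, the Kullback–Leibler divergence from the true law of the history to the new law is
$$O(T\kappa^6+\kappa^4\gamma\sqrt T)=o(1).\tag{6}$$
By Pinsker's inequality, we may linearize a group at a cost of $o(1)$ in every probability.

**Lemma 9.** *Let $n=\lfloor\nu T\rfloor$ for a fixed $\nu>0$. Give group $m\in\mathcal M^*$ the parameter $\theta(s,w)$, using $p=1$ in Proposition 2. Here $s$ is deterministic, and $w_i=\pm h_i$ with independent uniform signs and $h_i^2=0.1/\sqrt{c_in}$. Let the other groups be independent of $w$. If $\mathbb P(N_m\ge n)\ge0.8$, then $\mathbb EW_m\gtrsim\sqrt{L_mn}-o(\sqrt T)$.*

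*Proof.* On $\{N_m\ge n\}$, let $z_t,y_t$ be the values of $z,y$ at the first $n$ pulls in the group, and put
$$\Psi_i=\sum_{t\le n}\big[(z_{t,i}-2c_iw_i)^2+(y_{t,i}-\sqrt{c_i}\,w_i)^2\big].$$
Lemma 8(ii) gives $\sum_i\Psi_i\le8W_m+O(T^{1/5})$.

Let $E_i(w)=\{N_m\ge n,\ \Psi_i<nc_ih_i^2\}$. On this event $\sum_ty_{t,i}$ has the sign of $w_i$. Since $c_i\le1/4$, we also have $\sum_tz_{t,i}^2\le4nc_ih_i^2$. If $w'$ is $w$ with coordinate $i$ flipped, then $E_i(w)$ and $E_i(w')$ are disjoint.

Stop the experiment after $n$ pulls in the group, or just before a pull that would take $\sum_tz_{t,i}^2$ above $4nc_ih_i^2$. The stopped experiment determines both events. In the linearized model, its laws under $w$ and $w'$ have divergence at most $2h_i^2\cdot4nc_ih_i^2=0.08$, hence total variation at most $0.2$. Averaging over signs gives $\mathbb P(E_i(w))\le0.6+o(1)$.

Thus with probability at least $0.2-o(1)$, we have $N_m\ge n$ and $\Psi_i\ge0.1\sqrt{c_in}$. Sum over $i$ and use $\sum_i\sqrt{c_i}\ge\sqrt{L_m}$. ∎

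The term $S$ needs a different argument. Playing near the best arm costs little, so regret does not bound the total information gathered. It bounds only the *scatter* of the measurements about their mean. The remaining information has rank one, and the next lemma shows that it cannot reveal a quadratic form whose weight is spread over many coordinates.

**Lemma 10.** *Let $\lambda\ge100$ and $\tau=(100\lambda)^{-2}$. Let $(p_i)_{i\le r}$ be a positive probability vector with $\max_ip_i\le\tau$, and put $Y=\sum_i\sqrt{p_i}(\zeta_i^2-1)$ for $\zeta\in\mathbb R^r$. There are priors $\nu^0$ on $\{Y\le\lambda/4\}$ and $\nu^1$ on $\{\lambda/2\le Y\le3\lambda\}$ with the following property.*

*Consider any randomized adaptive experiment that makes boundedly many observations $\langle x_t,\zeta\rangle+\eta_t$ and always satisfies*
$$\min_{u\in\mathbb R^r}\sum_t\sum_ip_i(x_{t,i}-u_i)^2\le\tau.\tag{7}$$
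*Its laws under $\nu^0$ and $\nu^1$ are within $0.03$ in total variation.*

*Proof.* For $0\le\alpha\le\lambda$, let $\pi_\alpha$ have density proportional to $\exp(-|\zeta|^2/2+\alpha Y/2)$. This is a centered Gaussian with covariance $\Sigma_0=\operatorname{diag}(v_i)$, where $v_i=(1-\alpha\sqrt{p_i})^{-1}\in[1,2]$.

Write $\sum_tx_tx_t^\top=J+uu^\top$, where $J\succeq0$ is the scatter matrix about the sample mean. By (7), $\sum_ip_iJ_{ii}\le\tau$. Given the record $\mathcal G$ of the experiment, $\zeta$ is Gaussian with covariance $\Sigma=(\Sigma_0^{-1}+J+uu^\top)^{-1}$. Adaptivity and stopping do not affect this, because the factors of the likelihood that describe the experimenter's choices do not involve $\zeta$.

Put $\Sigma_1=(\Sigma_0^{-1}+J)^{-1}$. Then
$$\Sigma_0-\Sigma_1\preceq\Sigma_0J\Sigma_0,\qquad\Sigma_1-\Sigma=\frac{\Sigma_1uu^\top\Sigma_1}{1+u^\top\Sigma_1u}.$$
The last matrix has trace at most 2. Therefore $\sum_ip_i(v_i-\Sigma_{ii})\le6\tau$.

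The variance formula for Gaussian quadratic forms gives $\operatorname{Var}Y=2\sum_ip_iv_i^2$ and $\operatorname{Var}(Y\mid\mathcal G)\ge2\sum_ip_i\Sigma_{ii}^2$. By the law of total variance,
$$\operatorname{Var}\big(\mathbb E[Y\mid\mathcal G]\big)\le8\,\mathbb E\sum_ip_i(v_i-\Sigma_{ii})\le48\tau.$$
For every $E\in\mathcal G$ it follows that
$$\Big|\frac d{d\alpha}\mathbb P_\alpha(E)\Big|=\tfrac12\big|\operatorname{Cov}_\alpha(Y,\mathbf 1_E)\big|\le\sqrt{3\tau}.$$
So the laws under $\pi_0$ and $\pi_\lambda$ are within $\lambda\sqrt{3\tau}<0.02$.

Under $\pi_0$, $Y$ has mean 0 and variance 2. Under $\pi_\lambda$, it has mean in $[\lambda,2\lambda]$ and variance at most 8. By Chebyshev's inequality, conditioning these priors on the two stated sets changes each by at most $32/\lambda^2$ in total variation. ∎

To turn indistinguishability into regret, we hide one good group among many. For a set $\mathcal B$ of groups, suppose each $m\in\mathcal B$ has a *low* prior on $\{V_m\le v\}$ and a *high* prior on $\{V_m\ge v+\varepsilon\}$. The other groups are fixed, with values at most $v$. Under $\mathbb P_0$, all groups in $\mathcal B$ are drawn independently from their low priors. Under $\mathbb P_m$, group $m$ is drawn from its high prior instead. For maps $z_m$ and budgets $b_m$, define
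$$D_m=\min_u\sum_{t:m_t=m}|z_m(a_t)-u|^2,\qquad E_m=\{N_m>T/2\}\cup\{D_m>b_m\}.$$

**Lemma 11.** *Suppose that $D_m\le4W_m$ and $|\mathbb P_0(E_m)-\mathbb P_m(E_m)|\le1/4$ for all $m\in\mathcal B$. Then the worst-case regret over the supports of these priors is at least*
$$\min\Big\{\frac{T\varepsilon}8,\ \frac1{16}\Big(\sum_{m\in\mathcal B}b_m-3\max_{m\in\mathcal B}b_m\Big)\Big\}.$$

*Proof.* Suppose the regret is below $T\varepsilon/8$. Under $\mathbb P_m$, each pull outside $m$ costs at least $\varepsilon$, so $\mathbb P_m(N_m>T/2)\ge3/4$. Hence $\mathbb P_0(E_m)\ge1/2$. The events $\{N_m>T/2\}$ are disjoint, so at most three have $\mathbb P_0$-probability above $1/4$. Every other group has $\mathbb P_0(D_m>b_m)\ge1/4$, and thus $\mathbb E_0W_m\ge b_m/16$. ∎

*Proof of Theorem 7.* Let $v$ be the common value of the groups in $\mathcal M^*$. In each step, groups that are not mentioned keep their parameters from $\boldsymbol\theta$.

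*The term $\max L_m$.* Fix $m\in\mathcal M^*$ and use the prior of Lemma 9 with $s=T^{-2/5}$ and $n=\lfloor T/2\rfloor$. Each pull outside $m$ costs at least $s$, so $\mathbb P(N_m<n)\le2\gamma T^{-1/10}$. The lemma gives $\gamma^2\gtrsim L_m$. From now on assume $|\mathcal M^*|\ge2$.

*The term $\sum(1+\sqrt{L_m})$.* Put $\varepsilon=40\gamma/\sqrt T$ and $n=\lfloor\min\{T/2,1/(400\varepsilon^2)\}\rfloor$. Leave unchanged a group $m_0\in\mathcal M^*$ with the smallest $L_m$. Draw the other groups of $\mathcal M^*$ independently from the priors of Lemma 9, with $s=-\varepsilon$.

If $s$ is raised to $\varepsilon$ in one such group $m$, the regret bound forces $\mathbb P(N_m\ge n)\ge0.95$. This change shifts the linearized means of the group by $2\varepsilon$. Up to its $n$-th pull, the divergence is at most $2n\varepsilon^2$, so the total variation is at most $0.05$. By (6), $\mathbb P(N_m\ge n)\ge0.8$ without the change. Lemma 9 now gives, for a universal $c>0$,
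$$\gamma\sqrt T\ge\sum_{m\in\mathcal M^*\setminus\{m_0\}}\big(0.8\,n\varepsilon+c\sqrt{L_mn}\big)-o(\sqrt T).$$
This rules out $n=\lfloor T/2\rfloor$. Hence $n\asymp\varepsilon^{-2}$, and $\gamma^2\gtrsim\sum_{\mathcal M^*}(1+\sqrt{L_m})$.

*The term $\sum S_m$.* Let $\mathcal B=\{m\in\mathcal M^*:S_m\ge10^{12}\}$. By the previous step, the other groups of $\mathcal M^*$ contribute $\lesssim\gamma^2$, so we may assume $\mathcal B\neq\emptyset$. Put $\varepsilon=9\gamma/\sqrt T$, $\lambda=100$ and $\tau=10^{-8}$.

For $m\in\mathcal B$, use Proposition 2 with $p=2$. Set $\bar S=(\sum_ic_i^{2/3})^{3/2}\ge S_m$ and $p_i=(c_i/\bar S)^{2/3}$. These weights sum to 1 and are at most $\tau$. Give the group the parameter $\theta(s,w)$ with
$$w_i=\zeta_i\sqrt{\varepsilon/(p_i\bar S)},\qquad s=\varepsilon(Y-25).$$
The priors $\nu^0,\nu^1$ of Lemma 10 induce a low prior and a high prior. They have bounded support, so $\kappa=O(T^{-1/4})$.

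Since $w^\top Cw=\varepsilon\sum_i\sqrt{p_i}\zeta_i^2$, the quantity $s-w^\top Cw$ does not depend on $\zeta$. A linearized reward is therefore a known number plus $\langle x_t,\zeta\rangle+\eta_t$, where $x_{t,i}=z_i(a_t)\sqrt{\varepsilon/(p_i\bar S)}$.

Let $b_m=\tau S_m/\varepsilon$, and stop just before any pull that would take the running value of $D_m$ above $b_m$. This value is nondecreasing, so the stopped experiment determines $E_m$. It also satisfies (7). The other groups are independent of $\zeta$ and act only as randomization. Lemma 10 and (6) give $|\mathbb P_0(E_m)-\mathbb P_m(E_m)|\le0.03+o(1)$. Lemma 8(ii) gives $D_m\le2W_m$.

As $T\varepsilon/8>\gamma\sqrt T$, Lemma 11 yields $\gamma^2\gtrsim\sum_{\mathcal B}S_m-3\max_{\mathcal B}S_m$. Finally, $S_m\le L_m\lesssim\gamma^2$ by the first step. ∎

## 6 Linear Regional Bandits

For linear groups the same tools give a result at every horizon. Let each $\mathcal A_m$ and $\Theta_m$ be the unit ball of $\mathbb R^d$, and let $\mu_m(a,\theta)=\langle a,\theta\rangle$. Then $V_m(\theta)=|\theta|$.

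**Theorem 12.** *For all $M,d,T\ge1$, the minimax regret satisfies*
$$R^*\asymp\min\Big\{T,\ d\sqrt T+\min\big\{d^{3/4}\sqrt{MT},\ (Md)^{1/3}T^{2/3}\big\}\Big\}.$$

The two terms of the inner minimum cross at $T=Md^{5/2}$. We use two known results. One such group has minimax regret $\asymp\min\{T,d\sqrt T\}$ [9]. A unit-variance Gaussian bandit with $M\ge2$ arms and means in $[0,1]$ has minimax regret $\gtrsim\min\{T,\sqrt{MT}\}$ [19, Chapter 15].

### 6.1 Upper Bound

Regret never exceeds $2T$, which settles the case $T<Md$. Otherwise we select a group and then run the algorithm of [9] in it, at a within-group cost $\lesssim d\sqrt T$.

Fix a group and write $s=|\theta|$. Both appraisals below first pull each basis vector $n$ times, obtaining $\hat\theta\sim N(\theta,I/n)$. They then pull $\hat a=\hat\theta/|\hat\theta|$ a further $n'$ times, with average reward $\bar X$.

**Case $Md\le T\le Md^{5/2}$.** We use a two-stage norm estimator; compare [14, 15]. For $\delta\le1$, take $n=\lceil\delta^{-2}\rceil$, $n'=dn$ and $\hat q=|\hat\theta|\bar X$. Then
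$$\hat q-s^2=\langle\hat\theta-\theta,\theta\rangle+|\hat\theta|(\bar X-\langle\hat a,\theta\rangle),$$
so $\|\hat q-s^2\|_4\lesssim\delta\max\{s,\delta\}$. The estimate $\hat V=\sqrt{\hat q_+}$ has error at most $\min\{|\hat q-s^2|/s,\ |\hat q-s^2|^{1/2}\}$. Hence (4) holds with $\rho_m=d$.

Run the race with $\bar\delta=1$ and horizon $T'=\lceil(Md)^{1/3}T^{2/3}\rceil$, spending any spare rounds in the winning group. Then select the group played at a uniformly random one of these $T'$ rounds. By Lemma 5, its expected gap is $\lesssim\sqrt{Md/T'}$. The total regret is $\lesssim T'+T\sqrt{Md/T'}+d\sqrt T$, as required.

**Case $T>Md^{5/2}$.** By Lemma 5 with $\bar\delta=1$, it suffices to establish (4) and (5) with $\rho_m=d^{3/2}$. Round $\delta$ down to a power of two. For $u=1,\frac12,\frac14,\dots,\delta$, use fresh samples with
$$n=\Big\lceil\frac{\sqrt d}{\delta u}\Big\rceil,\qquad n'=\Big\lceil\frac{|\hat\theta|^2}{\delta^2u^2}\Big\rceil,\qquad\hat q_u=2|\hat\theta|\bar X-|\hat\theta|^2+\frac dn.$$
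Stop when $\hat q_u\ge u^2$ or $u=\delta$, and return $\hat V=\sqrt{(\hat q_u)_+}$.

The identity
$$\hat q_u-s^2=2|\hat\theta|(\bar X-\langle\hat a,\theta\rangle)+\big(d/n-|\hat\theta-\theta|^2\big)$$
shows that $\chi_u=|\hat q_u-s^2|/(\delta u)$ has $\|\chi_u\|_8\lesssim1$. Markov's inequality gives two consequences.

- Reaching a scale $u\le s/4$ requires $\hat q_{2u}<s^2/4$. This has probability $\lesssim(u/s)^8$.
- Stopping at a scale $u\ge2s$ with $u>\delta$ requires $\chi_u\ge3u/(4\delta)$. This has probability $\lesssim(\delta/u)^8$.

At most four scales fall under neither item. On stopping at $u$ we have $|\hat V-s|\le\delta(1+\chi_u)$. By Cauchy–Schwarz,
$$\mathbb E|\hat V-s|^4\lesssim\delta^4\sum_u\mathbb P(\text{stop at }u)^{1/2}\lesssim\delta^4.$$

Every pull has within-group regret at most $2s$. For $s>0$ we also have
$$\Delta(\hat a,\theta)=\tfrac s2|\hat a-\theta/s|^2\le2s|\hat\theta-\theta|^2/|\hat\theta|^2.$$
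Thus scale $u$, if reached, has expected within-group regret $\lesssim(s/u)d^{3/2}/\delta$. Its expected length is $\lesssim d^{3/2}/(\delta u)+(s/u)^2/\delta^2$. It is reached with probability $\lesssim\min\{1,(u/s)^8\}$. Summing over $u$ proves (4) and (5).

### 6.2 Lower Bound

Setting all parameters but one to zero gives $R^*\gtrsim\min\{T,d\sqrt T\}$. This suffices when $M\le3$, so assume $M\ge4$.

Next take $\theta_m=s_me_1$ with $s_m\in[0,1]$. Pulling $e_1$ earns at least as much as any other arm of the group. Its reward can also simulate the reward of that arm, by scaling and adding noise. Hence $R^*\gtrsim\min\{T,\sqrt{MT}\}$, which suffices when $d\le10^8$.

Now let $r=d-1\ge10^8$. Choose $100\le\lambda\le\sqrt r/100$ and $0<h^2\le1/(4r)$. Apply Lemma 10 with $p_i=1/r$, and give each group the parameter $\theta=(1/2,h\zeta)$. Then
$$|\theta|^2=\tfrac14+h^2(r+\sqrt r\,Y)\le1$$
under both priors. The low and high values are separated by at least $\varepsilon=h^2\lambda\sqrt r/8$.

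Let $z(a)=(a_2,\dots,a_d)$. Since $\Delta(a,\theta)\ge\frac14|a-a^*(\theta)|^2$, we have $D_m\le4W_m$. Rewards are exactly of the form in Lemma 10, up to the known term $a_1/2$, with $x_t=hz(a_t)$. Stopping as in Section 5, with $b_m=\tau r/h^2$, ensures (7). Lemmas 10 and 11 give
$$R^*\gtrsim\min\Big\{Th^2\lambda\sqrt r,\ \frac{Mr}{\lambda^2h^2}\Big\}.$$

If $T\ge Mr^{5/2}$, take $\lambda=100$ and $h^2=\frac14(M\sqrt r/T)^{1/2}$. The bound is $\gtrsim r^{3/4}\sqrt{MT}$.

Otherwise take $h^2=1/(4r)$, and let $\lambda$ be the point of $[100,\sqrt r/100]$ nearest to $(Mr^{5/2}/T)^{1/3}$. The bound is $\gtrsim\min\{T,(Mr)^{1/3}T^{2/3}\}$. Together with the single-group bound, this proves Theorem 12. ∎

## 7 Conclusion

In a smooth regional bandit, the player pays the learning cost $L$ once, and pays $1+\sqrt L+S$ for each competing group. The three terms account for averaging out reward noise, for losses incurred while doing so, and for making the remaining loss predictable. Each is necessary, and one policy attains their sum.

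The general characterization is asymptotic and concerns regular points, while the linear result holds at every horizon. Both assume Gaussian noise of known variance, and we have not optimized the constants. Ties between distinct best arms inside one group, and parameters shared across groups, are not covered by the general formula.
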